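# Semi-Offline Policy Evaluation without Support: An Entropy Law for Behavior-Policy Annotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual annotations let experts supply information about actions that never appear in an offline dataset. In sequential problems, existing guarantees for such actions require the expert to predict the return of the policy being evaluated. A more realistic expert predicts only what happens if the new action is taken once and usual care then resumes. These annotations have been treated as biased, with no known correction for unsupported actions. We show that, for almost every behavior chain on $S$ states, they identify the value of *every* policy once the horizon reaches $S$. We characterize the sample complexity on each chain up to polynomial factors, and prove that it is always at least $e^{H}$ up to such factors, where $H$ is the total collision entropy of the chain. The exponent is exact for noisy cycles and correct to first order for random chains. If each new action has at most $B$ successor states, then after a small random perturbation of any chain, horizon $4B+2$ and $S^{O(B)}$ trajectories suffice, and this order is optimal. Finally, annotators who report sampled returns can be far more informative than annotators who report noisy means.

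## 1 Introduction

Before a reinforcement learning policy is used in a setting such as healthcare, its value must be estimated from data collected under current practice. This is impossible in general when the policy takes actions that current practice never takes. Tang and Wiens [1] proposed filling the gap with *counterfactual annotations*, which are expert predictions of the return of an action that was not taken. Their C-PDIS estimator is unbiased when the annotations have mean $Q^{\pi_e}$, the Q-function of the evaluation policy.

They also observed that experts are more likely to report $Q^{\pi_b}$, the return when the behavior policy takes over after one step. To remove the resulting bias, they fit a transition model to the offline data. That correction needs the action to be supported, and otherwise they recommend leaving the annotation as it is. The realistic annotations therefore have no guarantee in the case where annotations are most needed.

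In this work, we ask whether predictions about a *single* use of an untried action can evaluate its *repeated* use, and at what cost. Our starting point is that the annotations of [1] depend on the time step. Annotations of one state and action at different steps are different linear measurements of the same unknown next-state distribution. We combine them in a new estimator and prove matching lower bounds. The cost is governed by the randomness of usual care, and it becomes polynomial on typical chains when the untried actions have few possible outcomes.

## 2 Problem Setup

We consider an undiscounted MDP with $S\ge4$ states, action set $\mathcal A$, horizon $T\ge3$, known initial distribution $d_1$, and time-homogeneous transitions $p(\cdot|s,a)$. The reward $r(s)$ is a known function of the state, scaled so that $\min r=0$ and $\max r=1$. The value $v(\pi)$ is the expected sum of the $T$ rewards. Distributions are row vectors and functions are column vectors.

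The behavior policy $\pi_b$ always takes action $0$, and the other actions are *untried*. (A randomized stationary behavior policy can be treated as one action.) The *behavior chain* is $P(s,\cdot)=p(\cdot|s,0)$, and its $h$-step value function is
$$V_h=r+Pr+\dots+P^{h-1}r .$$

**Counterfactual Annotations.** We observe $N$ independent trajectories from $\pi_b$. Each step $t<T$ carries an annotation $g_t^a$ for each untried action $a$.

**Assumption 1** (Behavior annotation). Given the trajectories, the annotations are independent. The law of $g_t^a$ depends only on $(t,s_t,a)$, is sub-Gaussian with variance proxy $T^2$, and has mean
$$Q^{\pi_b}_{t:T}(s_t,a)=r(s_t)+p(\cdot|s_t,a)\,V_{T-t}.\tag{1}$$

**Assumption 2** (State coverage). Under $\pi_b$, $\Pr(s_t=s)\ge d_{\min}>0$ for all $t\le T$ and all $s$.

Only the upper bounds use Assumption 2. No untried action has any support.

**Definition 1** (Sample complexity). $N_B(P)$ is the least $N$ for which some estimator, with probability at least $3/4$, estimates $v(\pi_e)$ within $T/50$ for all policies $\pi_e$. It must do so for all annotation laws satisfying Assumption 1, and whenever each untried state-action pair has at most $B$ successor states. We write $N(P)=N_S(P)$.

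Our lower bounds on $N_B(P)$ hold even if $P$ is known, the noise is standard Gaussian, and the only policy of interest always takes action $1$. In asymptotic statements, $|\mathcal A|$ is fixed and "w.h.p." means with probability tending to $1$ as $S\to\infty$.

## 3 Methods

### 3.1 Intuition

Let $T=3$, with states *well*, *lost* and *fragile* and rewards $(1,0,1)$. The first two states are absorbing under every action. Under usual care, a fragile patient stays fragile or is lost with equal probability. Thus $V_1=(1,0,1)$ and $V_2=(2,0,3/2)$.

Consider two possible drugs. One keeps a fragile patient fragile. The other cures the patient with probability $3/4$ and otherwise loses them. At the first step, both have annotation $5/2$. Yet giving the drug at every step is worth $3$ in the first case and $5/2$ in the second.

Annotations of patients who are fragile at the *second* step resolve the ambiguity. If the drug has next-state distribution $\mu$, the two steps reveal $y_1=\mu V_1$ and $y_2=\mu V_2$, and
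$$\mu(\text{well})=2y_2-3y_1,\qquad \mu(\text{fragile})=4y_1-2y_2 .$$
The correction uses signed weights across time steps.

### 3.2 Matching Annotations across Horizons

**Definition 2** (Horizon matching). For $1\le h<T$:

- $\hat V_h(x)$ is the average sum of the last $h$ rewards over trajectories with $s_{T-h+1}=x$.
- $\hat y_h(s,a)$ is the average of $g^a_{T-h}-r(s)$ over trajectories with $s_{T-h}=s$.

Let $\hat p(\cdot|s,0)$ be the empirical distribution of $s_2$ given $s_1=s$. For untried $a$, let
$$\hat p(\cdot|s,a)\in\arg\min_\mu\ \max_{h}\big|\hat y_h(s,a)-\mu\hat V_h\big|,$$
over distributions $\mu$ with at most $B$ atoms. Cells without data are filled arbitrarily. The estimate $\hat v^{\rm HM}(\pi_e)$ is the value of $\pi_e$ in the model $\hat p$.

*Remark.* Each minimization consists of $\binom SB$ linear programs, and of just one when $B=S$. The annotators never need to see $\pi_e$.

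**Definition 3** (Resolution). A *contrast* is a difference $\nu=\mu_+-\mu_-$ of distributions with disjoint supports. Put
$$Y(\nu)=\max_{1\le h<T}|\nu V_h|.$$
The resolution $\kappa_B$ is the minimum of $Y(\nu)$ over contrasts whose two parts each have at most $B$ atoms. We write $\kappa=\kappa_S=\kappa_{S-1}$.

By rescaling, any distributions $\mu,\mu'$ with at most $B$ atoms satisfy
$$Y(\mu-\mu')\ge\kappa_B\,\mathrm{TV}(\mu,\mu').\tag{2}$$

## 4 Theoretical Analyses

We first reduce the statistical question to the resolution. We then bound the resolution for arbitrary chains and for local interventions. Full proofs are in Appendix A.

### 4.1 Identification and Sample Complexity

**Theorem 1** (Resolution determines sample complexity). *Let $L=\log(4S^2|\mathcal A|T^2/\eta)$. Under Assumptions 1 and 2, if each untried pair has at most $B$ successors, then with probability at least $1-\eta$,*
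$$\sup_{\pi_e}\big|\hat v^{\rm HM}(\pi_e)-v(\pi_e)\big|\le\frac{2ST^3}{\kappa_B}\sqrt{\frac{L}{Nd_{\min}}}.$$
*Moreover, taking $\eta=1/4$ (and $B\ge2$ for the lower bound),*
$$\frac{4}{T\kappa_{B-1}^2}\le N_B(P)\le\left\lceil\frac{10^4S^2T^4L}{d_{\min}\,\kappa_B^2}\right\rceil .$$

In particular, $N(P)$ equals $\kappa^{-2}$ up to factors polynomial in $S$, $T$ and $1/d_{\min}$.

**Proposition 2** (Identification without support). *The chain $P$ and the means (1) determine all policy values, whatever the untried transitions are, if and only if $\mathbf 1,r,Pr,\dots,P^{T-2}r$ span $\mathbb R^S$. This never holds when $T<S$. When $T\ge S$, it holds for every $r$ and almost every $P$.*

### 4.2 The Entropy Law

Define the total collision entropy of the behavior chain as
$$H(P)=\sum_s-\log\sum_xP(s,x)^2 .$$
Thus $e^{H(P)}$ is the product, over all states, of the effective number of successors under usual care.

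**Theorem 3** (Entropy law). *For every behavior chain, reward and horizon,*
$$N(P)\ge\frac{4\,e^{H(P)}}{S^5T^2}.$$

For example, if usual care has two equally likely outcomes in each state, about $2^S$ trajectories are needed. The bound assumes nothing about mixing or reversibility. The error $T/50$ is a constant fraction of the range of values, and longer horizons help only polynomially.

*Proof Sketch.* Suppose we try to reconstruct $P^{-1}r$, the measurement one step *before* the first available one, from $r,Pr,P^2r,\dots$. The coefficients of any such reconstruction form a polynomial divisible by the characteristic polynomial of $P$ on zero-sum vectors. By Jensen's formula, they must have size about $1/|\det P|$. Hadamard's inequality gives $|\det P|^2\le e^{-H(P)}$. The full proof uses the adjugate, which also handles singular $P$. ∎

**Theorem 4** (The entropy law is attained). *Let $d_1$ be uniform and $T\ge S$.*

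*(a) Let $P$ move along a cycle through all states with probability $\theta\in(0,1]$, and otherwise jump to a uniform state. Let $r$ be the indicator of one state. Then*
$$N(P)\le e^{H(P)+1/\theta^2}\,\mathrm{poly}(S,T).$$

*(b) Fix any $r$, let $T\le e^S$, and draw the rows of $P$ independently and uniformly from the simplex. Then w.h.p. $H(P)=S\log S-O(S)$ and*
$$\log N(P)=H(P)+O\big(S\sqrt{\log S}\big).$$

Part (a) shows that the constant in the exponent is exact. Part (b) shows that entropy gives the leading-order answer for a typical chain.

### 4.3 Local Interventions

A treatment often moves a patient to one of only a few states. This removes the barrier, even when those states are unknown.

**Theorem 5** (Polynomial evaluation without support). *Fix any chain $P_0$, any reward, and $\alpha\in(0,1]$, and let $d_1$ be uniform. Let $P=(1-\alpha)P_0+\alpha R$, where the rows of $R$ are independent and uniform on the simplex. Then w.h.p., for all $B\le S$ and all $T\ge4B+2$,*
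$$N_B(P)\le(S/\alpha)^{O(B)}\,T^5,$$
*and horizon matching achieves this bound. If $\alpha=1$, then w.h.p. also $N_B(P)\ge S^{(B-6)/4}/T$ for all $3\le B\le S$ and all $T$.*

Only usual care is perturbed. The untried transitions may be chosen adversarially afterwards. For fixed $B$, a constant horizon and polynomial time and data suffice to evaluate every policy.

### 4.4 Extensions to Sampled Returns

Assumption 1 constrains only the mean and tails of an annotation. An annotator might instead imagine one counterfactual trajectory and report its total return. For binary rewards, define $N^\sharp(P)$ like $N(P)$, but with each annotation an independent draw of the return from taking $a$ and then following $\pi_b$.

Say that $P$ *restarts with probability $1-\theta$* if $P=\theta C+(1-\theta)\mathbf 1\rho$ for a stochastic matrix $C$ and a distribution $\rho$.

**Theorem 6** (Sampled returns take a square root of the exponent). *Fix $\theta\in(0,1)$. Let $S$ be large, $T\ge S$, and $d_1$ uniform. Minimizing over binary rewards and chains that restart with probability $1-\theta$, we have, up to factors polynomial in $T$,*
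$$\min N(P)=e^{\Theta(S)},\qquad\min N^\sharp(P)=e^{\Theta(\sqrt S)}.$$

Both kinds of annotation have the same mean. The randomness of a sampled return carries additional information about the next state.

### 4.5 Practical Implications

**Checking feasibility first.** The resolution depends only on $P$, $r$ and $T$. If every $\hat V_h$ is accurate to $\delta$, its plug-in estimate is accurate to $2\delta$. It can therefore be estimated before any annotation is collected.

**Tolerating systematic error.** If the annotation means differ from (1) by at most $\epsilon$, the proof of Theorem 1 goes through with an extra error of $ST^2\epsilon/\kappa_B$. Poor resolution amplifies annotator bias as well as noise.

## 5 Related Work

The bias of importance sampling under deficient support is analyzed in [2]. Counterfactual annotations were introduced in [1]. Later work develops doubly robust estimators [3] and budgeted annotation from several sources [4], both for contextual bandits, where no continuation policy is involved. To our knowledge, no earlier result evaluates unsupported sequential policies from behavior-policy annotations.

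The closest work is by Letcher et al. [5], who recover transitions by treating the Bellman equation as a linear system, as we do. They use $S$ generic reward functions, or $2B-1$ when there are at most $B$ successors. They also construct MDPs in which a single reward is insufficient even with all discount factors. Proposition 2 shows that, with finite horizons, such failures have measure zero. Theorem 5 uses one reward and gives a polynomial sample bound, and Theorems 3 and 4 determine the cost without sparsity.

The span condition in Proposition 2 is Kalman's observability criterion [6], and the vectors $P^jr$ are a known basis for value approximation [7]. Rank conditions have been studied for sparse initial states [8], random matrices [9], and distribution-valued outputs [10]. Exponentially small Gramian eigenvalues are known in network control, through bounds that involve clustered eigenvalues and well-conditioned eigenvectors [11, 12], or a spectral gap and balanced centralities [13]. Theorem 3 needs none of these conditions. Our proofs use Le Cam's two-point method, the Mahler measure [14], the Arnoldi process [15], Trotter's reduction of Gaussian matrices [16], and the viewpoint of smoothed analysis [17].

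## 6 Discussion & Conclusion

Behavior-policy annotations usually contain enough information to evaluate policies with no support. Extracting it costs at least the exponential of the entropy of usual care in general, and a polynomial for local interventions on perturbed chains.

The results have limits. They rely on time-homogeneous dynamics and on seeing each state at many time steps. The polynomial factors are not optimized, and we report no experiments. Low entropy is necessary but not sufficient, as $P=I$ shows. We also leave open the cost of sampled returns on a typical chain.

## References

[1] S. Tang, J. Wiens. Counterfactual-augmented importance sampling for semi-offline policy evaluation. NeurIPS 2023.
[2] N. Sachdeva, Y. Su, T. Joachims. Off-policy bandits with deficient support. KDD 2020.
[3] A. Mandyam et al. CANDOR: Counterfactual annotated doubly robust off-policy evaluation. CHIL 2026.
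[4] B. Xiang et al. Budgeted multi-source counterfactual annotation for off-policy evaluation. arXiv:2610.10974.
[5] A. Letcher et al. Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173.
[6] R. Kalman. On the general theory of control systems. IFAC 1960.
[7] M. Petrik. An analysis of Laplacian methods for value function approximation in MDPs. IJCAI 2007.
[8] W. Dai, S. Yüksel. Observability of a linear system under sparsity constraints. arXiv:1204.3097.
[9] K. Luh, S. O'Rourke. Eigenvectors and controllability of non-Hermitian random matrices and directed graphs. arXiv:2004.10543.
[10] S. Zeng et al. Ensemble observability of linear systems. arXiv:1507.01841.
[11] F. Pasqualetti, S. Zampieri, F. Bullo. Controllability metrics, limitations and algorithms for complex networks. arXiv:1308.1201.
[12] A. Olshevsky. Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205.
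[13] N. Bof, G. Baggio, S. Zampieri. On the role of network centrality in the controllability of complex networks. arXiv:1509.04154.
[14] K. Mahler. An application of Jensen's formula to polynomials. Mathematika, 1960.
[15] L. Trefethen, D. Bau. *Numerical Linear Algebra*. SIAM, 1997.
[16] H. Trotter. Eigenvalue distributions of large Hermitian matrices. Advances in Mathematics, 1984.
[17] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. JACM, 2004.

## Appendix A Extended Theoretical Analyses

Unmarked norms are Euclidean or spectral. Let $m=S-1$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Let $M$ be $\Pi P\Pi$ restricted to $\mathbf 1^\perp$, and put $\tilde r=\Pi r$. Then $1/\sqrt2\le\|\tilde r\|\le\sqrt S/2$. Since $P\mathbf 1=\mathbf 1$, every zero-sum $\nu$ satisfies
$$\nu P^jr=\nu M^j\tilde r,\qquad|\nu P^jr|\le2Y(\nu)\quad(0\le j\le T-2).\tag{3}$$

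### A.1 Sample Complexity and Identification

**Lemma 7** (Contrasts separate values). *Given a contrast $\nu=\mu_+-\mu_-$, there is a map $\phi$ on states with the following property. Under the two kernels*
$$p_\pm(\cdot|s,1)=\tfrac12\mu_\pm+\tfrac12\mathbf e_{\phi(s)},$$
*the values of always taking action $1$ differ by at least $T/24$. Here $\mathbf e_x$ is the point mass at $x$.*

*Proof.* Relabel so that $\nu r\ge0$. Choose states with $r(x_1)=1$ and $r(x_0)=0$. Let $\phi$ send the support of $\mu_+$ to $x_1$ and every other state to $x_0$, and let $\Phi$ be its transition matrix. For $\Delta=\mathbf e_{x_1}-\mathbf e_{x_0}$, we have $\nu\Phi=\Delta$ and $\Delta\Phi=c\Delta$ with $c\in\{-1,0,1\}$.

The difference $D_t$ of the two state distributions satisfies $D_1=0$ and $D_{t+1}=\frac12\nu+\frac12D_t\Phi$. Hence $D_t=\frac12\nu+b_t\Delta$ for $t\ge2$, where $b_2=0$ and $b_{t+1}=\frac14+\frac c2b_t$. For each value of $c$, this gives $b_t\ge1/8$ for $t\ge3$. The value difference is $\sum_tD_tr\ge(T-2)/8\ge T/24$. ∎

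*Proof of Theorem 1.* **Upper bound.** Since $\kappa_B\le T$, the bound is trivial if $Nd_{\min}<8L$. Otherwise, by Chernoff's bound, each pair $(t,s)$ is visited at least $Nd_{\min}/2$ times except with probability $e^{-L}$.

Put $\delta=2T\sqrt{L/(Nd_{\min})}$. Given at least that many visits, each of the following fails with probability at most $2e^{-L}$:
$$|\hat V_h(x)-V_h(x)|\le\delta,\quad|\hat y_h(s,a)-p(\cdot|s,a)V_h|\le\delta,\quad|\hat p(x|s,0)-P(s,x)|\le\delta/T .$$
By a union bound, all of them hold with probability at least $1-\eta$.

For an untried pair, the true distribution $p$ has objective at most $2\delta$, so $\hat p$ does too. Therefore
$$|(\hat p-p)V_h|\le|\hat p(V_h-\hat V_h)|+|\hat p\hat V_h-\hat y_h|+|\hat y_h-pV_h|\le4\delta .$$
By (2), $\mathrm{TV}(\hat p,p)\le4\delta/\kappa_B$. For action $0$, the distance is at most $S\delta/(2T)$. Every row is thus within $2S\delta/\kappa_B$ of the truth.

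By coupling, under any policy the two laws of $s_t$ are within $t-1$ times this distance. Summing over $t$ bounds the value error by $ST^2\delta/\kappa_B$. This gives the first claim and the upper bound on $N_B(P)$.

**Lower bound.** Apply Lemma 7 to a contrast attaining $\kappa_{B-1}$. Both kernels have at most $B$ successors per state. Let any other untried actions be deterministic and the same in both MDPs, and use standard Gaussian noise.

The trajectories have the same law in both MDPs. The means of annotations of action $1$ differ by at most $\kappa_{B-1}/2$. The KL divergence between the datasets is therefore at most $NT\kappa_{B-1}^2/8$.

Since $T/24>2T/50$, a successful estimator distinguishes the two MDPs with probability at least $3/4$ under each. The datasets are then at TV distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$. ∎

*Proof of Proposition 2.* The vectors $V_1,\dots,V_{T-1}$ have the same span as $r,\dots,P^{T-2}r$, so the span condition is equivalent to $\kappa>0$. If $\kappa>0$, the means determine $p$ by (2). If $\kappa=0$, Lemma 7 gives equal means and different values. The condition involves $T$ vectors, so it requires $T\ge S$.

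For $T\ge S$, it suffices that $\det[\mathbf 1,r,\dots,P^{S-2}r]$ is not identically zero as a polynomial in $P$. Take an orthonormal basis of $\mathbf 1^\perp$ starting at $\tilde r/\|\tilde r\|$. Let $J$ shift this basis and satisfy $J\mathbf 1=0$. For small $\epsilon>0$, the matrix $\mathbf 1\mathbf 1^\top/S+\epsilon J$ is stochastic and makes the determinant nonzero. ∎

### A.2 The Entropy Law

For a polynomial $F(z)=a\prod_i(z-z_i)$, the Mahler measure is $\mathrm{Mah}(F)=|a|\prod_i\max(1,|z_i|)$. It is multiplicative, and it is at least both $|a|$ and $|F(0)|$. Landau's inequality, a consequence of Jensen's formula, states that $\mathrm{Mah}(F)$ is at most the Euclidean norm of the coefficient vector [14].

*Proof of Theorem 3.* Write $H=H(P)$. If $e^{-H}>1/2$, the claimed bound is below $1$. If $\kappa=0$, then $N(P)=\infty$. We may therefore assume that neither holds.

Then $K=[\tilde r,M\tilde r,\dots,M^{T-2}\tilde r]$ has rank $m$. Consequently, a polynomial $F$ satisfies $F(M)\tilde r=0$ only if it is divisible by the characteristic polynomial $\chi$ of $M$.

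**A vector that needs large coefficients.** Put $\psi(z)=(\chi(z)-\chi(0))/z$ and $f=\psi(M)\tilde r$. By Cayley–Hamilton, $\psi(M)=\pm\operatorname{adj}M$. Let $\omega$ be the minimum-norm solution of $K\omega=f$, and identify it with the polynomial $\sum_j\omega_jz^j$. Then $\omega-\psi=\chi\xi$ for some polynomial $\xi$, so
$$z\,\omega(z)+\chi(0)=\chi(z)\,\big(1+z\,\xi(z)\big).$$
The first factor on the right is monic, and the second has constant term $1$. The product therefore has Mahler measure at least $1$, which gives $\|\omega\|^2+\chi(0)^2\ge1$.

By Hadamard's inequality, $\chi(0)^2=(\det P)^2\le e^{-H}\le1/2$. Hence $\|\omega\|^2\ge1/2$.

**The vector is small.** The norm of $\operatorname{adj}M$ is the product of the $S-2$ largest singular values of $M$. As $M$ is a compression of $P$, this is at most the same product for $P$. Its square is at most the sum of the principal minors of $PP^\top$ of order $S-2$. Hadamard's inequality and $\|P(s,\cdot)\|^2\ge1/S$ now give
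$$\|\operatorname{adj}M\|^2\le\sum_{|I|=S-2}\ \prod_{s\in I}\|P(s,\cdot)\|^2\le\binom S2S^2e^{-H}.$$
It follows that $\|f\|^2\le S^5e^{-H}/8$.

**Conclusion.** Since $\|\omega\|\le\|f\|/\sigma_m(K)$, where $\sigma_m$ is the $m$th singular value, some zero-sum unit vector $\nu$ has $\|\nu K\|^2\le S^5e^{-H}/4$. By Cauchy–Schwarz, $Y(\nu)^2\le T\|\nu K\|^2$. Rescaling $\nu$ to a contrast multiplies it by at most $2$. Thus $\kappa^2\le TS^5e^{-H}$, and Theorem 1 finishes the proof. ∎

### A.3 Perturbed Chains and Local Interventions

We use the Arnoldi process. Let $q_1=\tilde r/\|\tilde r\|$. For $k<m$, let $\beta_kq_{k+1}$ be the component of $Pq_k$ orthogonal to $\mathbf 1,q_1,\dots,q_k$, with $\|q_{k+1}\|=1$ and $0\le\beta_k\le\|M\|$. When the $\beta_k$ are positive,
$$q_k=\frac{\chi_{k-1}(M)\,\tilde r}{\|\tilde r\|\,\beta_1\cdots\beta_{k-1}},$$
where $\chi_{k-1}$ is the characteristic polynomial of the compression of $M$ to $\operatorname{span}(q_1,\dots,q_{k-1})$ [15, Lecture 34].

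The roots of $\chi_{k-1}$ have modulus at most $\|M\|$, so the absolute values of its coefficients sum to at most $(1+\|M\|)^{k-1}$. By (3), for zero-sum $\nu$, $i\in\{0,1\}$ and $k+i<T$,
$$|\nu P^iq_k|\le3\,Y(\nu)\prod_{j<k}\frac{1+\|M\|}{\beta_j}.\tag{4}$$
Every contrast has $\|\nu\|\ge2/\sqrt S$, so $|\nu q_k|\ge2/S$ for some $k\le m$. Each factor in (4) is at least $1$. Hence, for $T\ge S$,
$$\kappa\ge\frac1{2S}\prod_{k<m}\frac{\beta_k}{1+\|M\|}.\tag{5}$$

**Lemma 8** (Uniform chains). *W.h.p., the matrix $R$ of Theorem 5 satisfies $\min R\ge S^{-4}$, $\|R\|_F^2\le3$, and $\|R\Pi\|\le S^{-1/8}$.*

*Proof.* A uniform point $w$ of the simplex satisfies $\Pr(w_i<t)\le St$, $\mathbb E\|w\|^2=2/(S+1)$, and $\mathbb E\|w\|^4\le S\sum_i\mathbb Ew_i^4\le24/S^2$. Its covariance is $\Pi/(S(S+1))$.

The first claim follows from a union bound, and the second from Chebyshev's inequality. For the third, let $x_s$ be the rows of $R\Pi$. Then
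$$\mathbb E\|R\Pi\|^4\le\sum_{s,s'}\mathbb E\langle x_s,x_{s'}\rangle^2\le\frac{24}S+\frac1S,$$
and Markov's inequality applies. ∎

**Lemma 9** (Anti-concentration). *For $P$ as in Theorem 5, w.h.p.:*

*(i) $\beta_k\ge\alpha S^{-7}$ for all $k<m$;*

*(ii) for every $B\le m/4$ and every unit row vector $u$ with at most $2B$ nonzero entries, $\max_{k\le4B}|uPq_k|\ge\alpha^2S^{-15}$.*

*Proof.* Let $G$ have independent $\mathcal N(0,\Pi)$ rows, independent of $R$. Translating $R$ by a fixed matrix with zero row sums and entries of modulus at most $S^{-4}$ changes its law by at most $\Pr(\min R<S^{-4})\le1/S$ in TV. Hence $R$ and $R+S^{-5}G$ have laws within $O(1/S)$.

We may therefore compute probabilities for $P=P_1+\tau G$, where $\tau=\alpha S^{-5}$, conditionally on $P_1=(1-\alpha)P_0+\alpha R$.

The vector $q_k$ is determined by $Pq_1,\dots,Pq_{k-1}$ and is orthogonal to $\mathbf 1,q_1,\dots,q_{k-1}$. Given this past, $Pq_k$ is Gaussian with covariance $\tau^2I$. So for any unit vector $u$ determined by the past,
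$$\Pr\big(|uPq_k|\le t\mid\text{past}\big)\le t/\tau .\tag{6}$$
Taking $u$ orthogonal to $\mathbf 1,q_1,\dots,q_k$ and $t=\tau S^{-2}$ proves (i) by a union bound.

For (ii), put $\delta=\tau^2/(12S^3)$. The unit vectors in question have a $\delta$-net of at most $(3S/\delta)^{2B}$ unit vectors. By (6), the probability that some net point has $|uPq_k|\le2\sqrt S\delta$ for all $k\le4B$ is at most
$$(3S/\delta)^{2B}\big(2\sqrt S\delta/\tau\big)^{4B}=S^{-2B}.$$
The sum over $B$ is $O(S^{-2})$.

Now return to the original stochastic matrix $P$, for which $\|Pq_k\|\le\sqrt S$. Passing from the net to all $u$ loses at most $\sqrt S\delta$. What remains is $\sqrt S\delta\ge\alpha^2S^{-15}$. ∎

*Proof of Theorem 5.* We work on the events of Lemmas 8 and 9. Then $d_{\min}\ge\alpha S^{-4}$ and $\|M\|\le\sqrt S$.

If $4B\le m$, apply Lemma 9(ii) to $\nu/\|\nu\|$ for a contrast $\nu$ attaining $\kappa_B$. Combining this with (4) for $i=1$ and Lemma 9(i) gives $\kappa_B\ge(\alpha/S)^{O(B)}$. If $4B>m$, then $T\ge S$ and $S\le4B$, so (5) gives the same bound. Theorem 1 yields the upper bound.

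Now let $\alpha=1$. On any $B$ states, there is a contrast $\nu$ orthogonal to the $B-1$ vectors $\mathbf 1,r,\dots,P^{B-3}r$. Each of its parts has at most $B-1$ atoms. For $j\ge B-2$, (3) and Lemma 8 give $|\nu P^jr|\le\sqrt S\,S^{-j/8}$. Summing, $\kappa_{B-1}\le2\sqrt S\,S^{-(B-2)/8}$ for large $S$. Theorem 1 yields the lower bound. ∎

### A.4 Attainment of the Entropy Law

*Proof of Theorem 4(a).* For a contrast $\nu$, we have $\nu P^jr=\theta^j\nu(x_j)$, where $x_0,\dots,x_{S-2}$ are distinct states. By (3), each $|\nu(x_j)|$ is at most $2\theta^{-S}Y(\nu)$. The remaining coordinate is minus their sum. Since $\|\nu\|_1=2$, we get $\kappa\ge\theta^S/(2S)$.

Every row of $P$ has squared norm $\theta^2+(1-\theta^2)/S$, so $e^{-H(P)}\le\theta^{2S}e^{1/\theta^2}$. Apply Theorem 1 with $d_{\min}=1/S$. ∎

*Proof of Theorem 4(b).* By Lemma 8 and the AM–GM inequality, w.h.p. $S\log(S/3)\le H(P)\le S\log S$. Theorem 3 gives the lower bound on $N(P)$. By Theorem 1, (5) and Lemma 8, the upper bound follows if w.h.p.
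$$\prod_{k<m}\beta_k\ge S^{-S/2}\,e^{-O(S\sqrt{\log S})}.\tag{7}$$

Let $\ell=\lceil S/\sqrt{\log S}\rceil$. By Lemma 9(i), the factors with $k>m-\ell$ contribute at least $S^{-7\ell}=e^{-O(S\sqrt{\log S})}$.

For the other factors, first replace the rows of $P$ by independent $\mathcal N(\mathbf 1^\top/S,\Pi/S^2)$ vectors. Given the past, $Pq_k$ is then $\mathcal N(0,I/S^2)$. So the $S\beta_k$ are independent chi variables with $m-k$ degrees of freedom.

For $k\le m-\ell$, put $Z_k=S\beta_k\sqrt{e/\ell}$. The Chernoff bound for the chi-square lower tail gives $\Pr(Z_k\le y)\le y^\ell$, and hence $\mathbb EZ_k^{-\ell/2}\le2$. By Markov's inequality,
$$\Pr\Big(\prod_{k\le m-\ell}Z_k\le e^{-6S^2/\ell}\Big)\le2^Se^{-3S^2}.\tag{8}$$

We transfer this to uniform rows by comparing densities. On the hyperplane $w\mathbf 1=1$, a uniform row has density at most $(S-1)!/\sqrt S\le S^{S-1}$. A Gaussian row has density
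$$\big(S/\sqrt{2\pi}\big)^{S-1}\exp\big(-S^2\|w\Pi\|^2/2\big).$$
When $\|P\|_F^2\le3$, we have $\|P\Pi\|_F^2\le2$. The ratio of the joint densities is then at most $(2\pi)^{S^2/2}e^{S^2}\le e^{2S^2}$.

The event in (8) therefore has vanishing probability for uniform rows as well. Outside it,
$$\prod_{k\le m-\ell}\beta_k\ge\Big(\frac{\ell}{eS^2}\Big)^{S/2}e^{-6S^2/\ell},$$
which proves (7). ∎

### A.5 Sampled Returns

*Proof of Theorem 6.* **Mean annotations.** Choose a contrast orthogonal to $r,\dots,P^{S-3}r$. Since $|\nu P^jr|=\theta^j|\nu C^jr|\le\theta^j$, we get $\kappa\le\theta^{S-2}/(1-\theta)$. Theorem 1 gives the lower bound, and Theorem 4(a) gives the upper bound.

**Sampled returns, lower bound.** Let $F_h(z)$ and $W_h(z)$ be the vectors, indexed by starting state, of probability generating functions of the $h$-step return under $P$ and $C$ respectively. Conditioning on the first restart gives
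$$F_h=\theta^{h-1}W_h+(1-\theta)\sum_{j<h}\theta^{j-1}W_j\,(\rho F_{h-j}).\tag{9}$$
For $|z|=1$, all these generating functions have modulus at most $1$.

Put $n=\lfloor\sqrt S\rfloor-1$. The conditions $\nu\mathbf 1=0$ and $\nu W_j\equiv0$ for $j\le n$ are $(n+1)(n+2)/2<S$ linear equations, so some contrast satisfies them. By (9), $|\nu F_h|\le2\theta^n$ on the unit circle. By Parseval and Cauchy–Schwarz, the coefficients of $\nu F_h$ have $\ell_1$ norm at most $2\sqrt T\theta^n$.

In the two MDPs of Lemma 7, the laws of each annotation are therefore within $\sqrt T\theta^n/2$ in TV. At most $NT$ annotations differ in law, and success requires total TV distance at least $1/2$. Hence $N^\sharp(P)\ge\theta^{-n}T^{-3/2}$.

**Sampled returns, upper bound.** Let $U_{h,c}(x)$ be the probability that the $h$-step behavior return from $x$ equals $c$. Run horizon matching with the functions $U_{h,c}$ in place of $V_h$, and with the indicators of $\{g^a_{T-h}-r(s)=c\}$ in place of the annotations. The upper bound in Theorem 1 holds with the same proof, with $\kappa$ replaced by the minimum over contrasts of
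$$y(\nu)=\max_{h,c}|\nu U_{h,c}|.$$
It remains to find a chain with $y(\nu)\ge e^{-O(\sqrt S)}$ for all contrasts.

Let $k=\lceil\sqrt S\rceil$. The states are $\star$ and the lexicographically first $S-1$ pairs $(i,j)$ with $0\le i<k$ and $1\le j\le k$. Take $\rho$ uniform, so that $d_{\min}\ge(1-\theta)/S$. Define $C$ and $r$ as follows:

- For $i\ge1$, state $(i,j)$ has reward $1$ and moves to $(i-1,j)$.
- State $(0,j)$ has reward $0$ and moves to $(0,j-1)$, or to $\star$ if $j=1$.
- State $\star$ has reward $1$ and stays in place.

Fix a contrast $\nu$. For $h<2k$ and $|z|=1$, we have $|\nu F_h|\le2k\,y(\nu)$. Induction on $h$ in (9) gives $\theta^{h-1}|\nu W_h|\le2^hk\,y(\nu)$. So every coefficient of $\nu W_h$ has modulus at most $e^{O(k)}y(\nu)$.

Under $C$, the first $h$ rewards from $(i,j)$ contain at least $c\ge1$ zeros exactly when $j\ge c$ and $i\le h-c$. From $\star$ they contain none. Thus the $\nu$-mass of each quadrant $\{i\le i',\,j\ge c\}$ is a sum of coefficients of $\nu W_{i'+c}$, where $i'+c<2k$.

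Each $\nu(i,j)$ is a signed sum of at most four quadrant masses, and $\nu(\star)$ is minus the sum of the other coordinates. Therefore $2=\|\nu\|_1\le e^{O(k)}y(\nu)$, as required. ∎
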